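\documentclass[DIV=10]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\addtokomafont{disposition}{\rmfamily}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\gap}{gap}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{What an Adversarial Regularizer Learns When the Wasserstein Distance Is Infinite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An adversarial regularizer is trained to attain the $1$-Wasserstein distance between clean data and naive reconstructions. For an ill-posed problem with white noise, this distance diverges as the discretization is refined. We determine what becomes of the regularizer for mildly ill-posed problems, without restricting its architecture. Under a summability condition on the second moments of the data, all nearly optimal critics converge, in their natural scaling, to the same weakly convex functional. It is a potential of \emph{quadratic} optimal transport, and for Gaussian data it yields an explicit spectral filter. For Gaussian data with power-law spectra the condition is sharp: when it fails, nearly optimal critics can return a prescribed image regardless of the measurement.

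We then study the small noise limit. A decreasing regularization weight gives convergence without any Hilbert--Schmidt condition on the operator. Decreasing only the training noise suffices for optimal critics if the data have compact, rectifiably connected support, but it fails for a distribution on three points.
\end{abstract}

\section{Introduction}
Among data-driven methods for inverse problems, adversarial regularization \cite{lunz} is attractive because it keeps the variational formulation and needs no paired examples. The regularizer is a Lipschitz function, called the critic, which is trained to be small on clean data and large on naive reconstructions. An ideal critic is thus a Kantorovich potential for the $1$-Wasserstein distance between these two distributions. The method has convex \cite{acr} and weakly convex \cite{awcr} variants, and it is compared with other training strategies in \cite{comparative}.

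Ideal critics have been described under structural hypotheses. Lunz, \"Oktem and Sch\"onlieb \cite[Theorem~2]{lunz} show that the distance to the data manifold is optimal, provided that the nearest-point projection maps the distribution of naive reconstructions exactly to that of the data. Leong, O'Reilly and Soh \cite{star} characterize optimal critics in finite dimensions within the class of gauges of star bodies. The convergence results of \cite{acr,awcr} concern a fixed regularizer, whose coercivity is supplied by an added strongly convex term. They do not say which properties are produced by the training itself.

Burger and Kabri \cite{bk} approach the latter question in a spectral model, where the regularizer is quadratic and diagonal in the singular basis of the forward operator. They observe that in infinite dimensions the Wasserstein distance in the training problem is typically infinite, since naive reconstructions do not belong to the solution space. They therefore relax the Lipschitz condition to an averaged gradient penalty and optimize one frequency at a time. The resulting method has finite error under white noise only for Hilbert--Schmidt operators. (The later work \cite{explainable} treats adversarial training of spectral filters in the different sense of worst-case perturbations.) This leaves a natural question, which to our knowledge has not been considered. The unrelaxed problem has a solution at every finite resolution. \emph{What does this solution converge to while the Wasserstein distance diverges?}

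We show that the divergence simplifies the problem. Every naive reconstruction lies at almost the same large distance from every clean image, so the transport cost can be expanded around that distance, and the first term that depends on the image is quadratic. Write $\sigma_n$ for the singular values, and $\Pi_n$ and $\Delta_n$ for the second moments of data and training noise in the singular basis. Under a mild growth assumption and the condition
\begin{align}\label{eq:S}
\sum_{n\in\N}\frac{\sqrt{\Pi_n\Delta_n}}{\sigma_n}<\infty,
\end{align}
we prove that every sequence of nearly optimal critics converges to a Brenier potential minus $\frac12\|\cdot\|^2$. No manifold structure, density or projection property is assumed. Weak convexity, which is imposed by design in \cite{awcr,goujon}, therefore appears by itself. So does the spectral architecture when the data are Gaussian, with Tikhonov weights proportional to
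\begin{align*}
\sqrt{1+\frac{\Delta_n}{\sigma_n^2\Pi_n}}-1.
\end{align*}
For Gaussian data with power-law spectra, \eqref{eq:S} is exactly the condition under which a nearly optimal loss determines the reconstruction.

Several ingredients are classical. The costs $\sqrt{L^2+\|x-p\|^2}$ are a known link between the distance cost and strictly convex costs, see \cite{lsw} for the opposite limit $L\to0$. Quadratic transport by gradients of convex functions is due to Brenier \cite{brenier}, with infinite-dimensional versions in \cite{fu,ags}, and the optimal coupling of Gaussians can be found in \cite{knott}. Our main task is to control the critics away from the training samples, uniformly in the dimension, because this is where the reconstruction evaluates them.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:limit} proves the limit theorem. Gaussian data and the sharpness of \eqref{eq:S} are treated in Section~\ref{sec:gauss}, and the small noise limit for general data in Section~\ref{sec:conv}. Section~\ref{sec:comp} relates the results to the predictions of the spectral model.

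\section{Adversarial Training under Refinement}\label{sec:setting}
We first describe the statistical model, following \cite{bk}, and then the training and reconstruction problems at finite resolution.

\subsection{Operator, data and training noise}
Let $A:X\to Y$ be a compact injective operator between infinite-dimensional real Hilbert spaces, with singular system $\{\sigma_n;u_n,v_n\}$ and $\sigma_1\ge\sigma_2\ge\dots$. We identify $x\in X$ with its coefficients $x_n=\langle x,u_n\rangle$. The projection of a sequence onto $X_N=\operatorname{span}\{u_1,\dots,u_N\}$ is denoted by $P_N$, and $Q_N=\operatorname{Id}-P_N$. We write $t^+$ and $t^-$ for the positive and negative parts of $t\in\R$.

The data have distribution $\pi$ on $X$. The training noise has independent centered Gaussian coefficients in the system $\{v_n\}$, with variances $\Delta_n>0$. A naive reconstruction is then the random sequence
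\begin{align*}
\tilde x=x'+\eta,\qquad \eta_n=w_n\xi_n,\qquad w_n=\frac{\sqrt{\Delta_n}}{\sigma_n},
\end{align*}
where $x'\sim\pi$ and the standard Gaussian variables $\xi_n$ are all independent. We denote its law by $\tpi$, and put $r_N^2=\sum_{n\le N}w_n^2$ and $\bar w_N=\max_{n\le N}w_n$.

\begin{assumption}\label{ass}
We have $\E_{x\sim\pi}[x_n^2]\le\Pi_n$ for a summable sequence of positive numbers $\Pi_n$. Moreover, $w_n\to\infty$ and $\bar w_N^2\log r_N=o(r_N^2)$.
\end{assumption}

This assumption is in force throughout. Its second part holds whenever $w_n\asymp n^a$ with $a>0$, so it covers white noise for mildly ill-posed problems. The space
\begin{align*}
X_w=\Big\{z\ \Big|\ \|z\|_w^2:=\sum_n w_n^2z_n^2<\infty\Big\}
\end{align*}
embeds compactly in $X$. For $z\in X_w$ the series $\langle z,\eta\rangle=\sum_nz_n\eta_n$ converges almost surely and in $L^2$, and has variance $\|z\|_w^2$.

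Besides Gaussian concentration and the equivalence of Gaussian moments, we use three standard facts.
\begin{itemize}
\item By the Cameron--Martin theorem \cite{bogachev} and $\inf_nw_n>0$, the laws of $\bar x+\eta$, $\bar x\in X$, are mutually equivalent. They are therefore equivalent to $\tpi$, and translations by elements of $X$ preserve $\tpi$-null sets.
\item If $Z$ is a seminorm and $\zeta$ is a centered Gaussian vector with $\P(Z(\zeta)\le s)\ge3/4$, then $\E Z(\zeta)\le c_0s$ with a universal constant $c_0$ (Fernique's theorem, see \cite[Section~3.1]{lt}).
\item For a Lipschitz function $f$ of a standard Gaussian vector and $1\le q<\infty$, we have $\|f-\E f\|_{L^q}\le C_q\big\|\,\|\nabla f\|\,\big\|_{L^q}$ in every dimension (Pisier's inequality \cite[Theorem~2.2]{pisier}).
\end{itemize}

\subsection{Critics and reconstructions}
For a Lipschitz function $F:X_N\to\R$ we consider the loss
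\begin{align}\label{eq:loss}
\mathcal L_N(F)=\E F(P_Nx)-\E F(P_N\tilde x)+\tfrac12\Lip(F)^2 .
\end{align}
Let $W_N$ be the $1$-Wasserstein distance between the laws of $P_Nx$ and $P_N\tilde x$. By Kantorovich--Rubinstein duality, the minimum of $\mathcal L_N$ is $-W_N^2/2$. More precisely, for $L=\Lip(F)$,
\begin{align}\label{eq:gap}
\gap_N(F):=\mathcal L_N(F)+\tfrac12W_N^2
=\tfrac12(L-W_N)^2+\big(LW_N-\E F(P_N\tilde x)+\E F(P_Nx)\big)
\end{align}
is a sum of two nonnegative terms. The minimizers are therefore exactly the optimal $1$-Lipschitz critics of \cite{lunz}, multiplied by $W_N$. The penalty in \eqref{eq:loss} only fixes their scale. Since $|W_N-\E\|P_N\eta\||\le2\E\|x\|$ and $r_N^2-\bar w_N^2\le(\E\|P_N\eta\|)^2\le r_N^2$, we have $W_N/r_N\to1$. In particular $W_N\to\infty$.

\begin{definition}
A sequence of Lipschitz functions $F_N:X_N\to\R$ with $\E F_N(P_Nx)=0$ is called \emph{trained} if $\gap_N(F_N)\to0$. It is called \emph{optimal} if $\gap_N(F_N)=0$ for all $N$.
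\end{definition}

Fix a radius $\rho>0$ and let $B_N=\{z\in X_N\mid\|z\|\le\rho\}$. For a weight $\alpha>0$, the reconstruction from a measurement $y$ is any measurable selection
\begin{align}\label{eq:rec}
\hat x_N(y)\in\operatorname*{arg\,min}_{z\in B_N}\ \tfrac12\|Az\|^2-\langle Az,y\rangle+\alpha F_N(z).
\end{align}
This form of the data term is meaningful for white noise. The radius may be arbitrarily large. We include it because a nearly optimal critic need not be coercive far from the data. Replacing the factor $\frac12$ in \eqref{eq:loss} by $\beta$ and giving the regularizer the weight $\frac12$, as in \cite{bk}, corresponds to $\alpha=1/(4\beta)$.

\section{The Infinite-Dimensional Limit}\label{sec:limit}
In this section we assume \eqref{eq:S}, which reads $\sum_nw_n\sqrt{\Pi_n}<\infty$. We first construct the limiting regularizer and then show that the critics converge to it.

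\subsection{A quadratic transport problem}
Put $h_n=(1+w_n^2/\Pi_n)^{1/2}$, and define dual Hilbert spaces of sequences $H\subset X\subset H'$ by
\begin{align*}
\|x\|_H^2=\sum_nh_nx_n^2,\qquad\|p\|_{H'}^2=\sum_np_n^2/h_n .
\end{align*}
Condition \eqref{eq:S} gives $H\subset X_w$ and $S:=\sum_n\Pi_nh_n<\infty$. Both $\E\|x\|_H^2$ and $\E\|\tilde x\|_{H'}^2$ are at most $S$. On $H\times H'$ let
\begin{align*}
k(x,p)=\langle x,p\rangle-\tfrac12\|x\|^2,\qquad U(x,p)=\|x\|_H^2+\|p\|_{H'}^2 ,
\end{align*}
so that $|k|\le U$. The function $-k$ is the quadratic cost $\frac12\|x-p\|^2$ with the infinite term $\frac12\|p\|^2$ removed.

Let $V$ be the supremum of the integral of $k$ over all couplings of $\pi$ and $\tpi$. Then $|V|\le2S$. Since $k$ is continuous and $|k|\le U$, Kantorovich duality \cite[Theorem~5.10]{villani} provides an optimal coupling $\gamma$ and a lower semicontinuous convex function $\psi$ on $H'$, with conjugate $\psi^*$ on $H$, such that $\psi\in L^1(\tpi)$, $\psi^*\in L^1(\pi)$ and
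\begin{align}\label{eq:dual}
\psi^*(x)+\psi(p)=\langle x,p\rangle\qquad\text{for $\gamma$-a.e. }(x,p).
\end{align}
We normalize $\psi$ by $\int\psi\,d\tpi=V$ and define
\begin{align}\label{eq:J}
J(z)=\operatorname*{ess\,sup}_{p\sim\tpi}\big(k(z,p)-\psi(p)\big)
=\sup_{\tpi(M)>0}\frac1{\tpi(M)}\int_M\big(k(z,\cdot)-\psi\big)\,d\tpi
\end{align}
for $z\in X_w$, and $J=+\infty$ on $X\setminus X_w$. Then $J+\frac12\|\cdot\|^2$ is convex, that is, $J$ is $1$-weakly convex. The second expression shows that $J$ is lower semicontinuous on $H$ and bounded below on bounded subsets of $X$.

\begin{lemma}[Stability of the potentials]\label{lem:stab}
The function $\psi$ is unique up to $\tpi$-null sets, so $J$ is uniquely determined. Furthermore:
\begin{enumerate}
\item[(i)] $J=\psi^*-\frac12\|\cdot\|^2$ holds $\pi$-a.e., and $\int J\,d\pi=0$.
\item[(ii)] Let $f_N:H\to\R$ and $g_N:H'\to\R$ be integrable functions with $f_N(x)+g_N(p)\ge k(x,p)$ everywhere, $\int f_N\,d\pi\to0$ and $\int g_N\,d\tpi\to V$. Then $f_N\to J$ in $L^1(\pi)$ and $g_N\rightharpoonup\psi$ weakly in $L^1(\tpi)$. The $L^1$ norms of $f_N$ and $g_N$ are at most $8S+o(1)$.
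\end{enumerate}
\end{lemma}
\begin{proof}
(i) On $H$ we have $J\le\psi^*-\frac12\|\cdot\|^2$, and the right-hand side has integral zero by \eqref{eq:dual}. Partition $H'$ into countably many Borel sets of diameter at most $\varepsilon$, and let $M(p)$ be the set containing $p$. For $\gamma$-a.e.\ $(x,p)$, the choice $M=M(p)$ in \eqref{eq:J} gives
\begin{align*}
J(x)\ge k(x,p)-\varepsilon\|x\|_H-\frac1{\tpi(M(p))}\int_{M(p)}\psi\,d\tpi .
\end{align*}
Integration yields $\int J\,d\pi\ge-\varepsilon\sqrt S$. As $\varepsilon$ is arbitrary, (i) follows.

(ii) Integrating the constraint in one variable gives
\begin{align}\label{eq:lower}
f_N(x)\ge-\|x\|_H^2-3S-o(1),\qquad g_N(p)\ge-\|p\|_{H'}^2-S-o(1),
\end{align}
which implies the norm bounds. The nonnegative functions $D_N=f_N+g_N-k$ tend to zero in $L^1(\gamma)$. Together with \eqref{eq:lower}, the identity $g_N=D_N+k-f_N$ shows that $(g_N)$ is uniformly integrable. By the Dunford--Pettis theorem, it suffices to identify each weak subsequential limit $g$.

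Put $T_n(p)=\E_\gamma[x_n\mid p]$. For $t\in\R$ the constraint gives $g_N(p+tu_n)-g_N(p)\ge tx_n-D_N(x,p)$. We take the conditional expectation given $p$. By Mazur's lemma we can then pass to convex combinations along which $g_N\to g$ and $\E_\gamma[D_N\mid p]\to0$ almost everywhere. Since translations preserve null sets, we obtain for every $n$ and $t$
\begin{align}\label{eq:subgrad}
g(p+tu_n)-g(p)\ge tT_n(p)\qquad\text{for $\tpi$-a.e. }p.
\end{align}
By \eqref{eq:dual}, the function $\psi$ also satisfies \eqref{eq:subgrad}. The same holds for any other optimal potential, since \eqref{eq:dual} is valid for every optimal potential with the fixed coupling $\gamma$. Applying \eqref{eq:subgrad} with steps $\pm t/m$ and summing, we get almost everywhere
\begin{align*}
\frac tm\sum_{j=0}^{m-1}T_n\Big(p+\frac{jt}mu_n\Big)\le g(p+tu_n)-g(p)\le\frac tm\sum_{j=1}^{m}T_n\Big(p+\frac{jt}mu_n\Big).
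\end{align*}
The two bounds differ by $\frac tm(T_n(p+tu_n)-T_n(p))$, which vanishes as $m\to\infty$. Hence $g-\psi$ is almost everywhere invariant under each translation $tu_n$. By Fubini's theorem, for every $m$ it agrees almost everywhere with a function of $Q_mp$. Since $\tpi$ is equivalent to a product measure, Kolmogorov's zero-one law shows that $g-\psi$ is constant. Both functions have integral $V$, so $g=\psi$. This proves the weak convergence and the uniqueness of $\psi$.

Finally, averaging the constraint over a set $M$ and using the weak convergence gives $\liminf_Nf_N(x)\ge J(x)$ for all $x\in H$. By \eqref{eq:lower} and dominated convergence, $(J-f_N)^+\to0$ in $L^1(\pi)$. As $\int(f_N-J)\,d\pi\to0$, we conclude that $f_N\to J$ in $L^1(\pi)$.
\end{proof}

\begin{remark}\label{rem:prox}
One proximal step of $J$ maps naive reconstructions exactly to the data distribution. Indeed, using a countable dense subset of the graph of $J$ in $H\times\R$, we see that for a.e.\ $p$ the inequality $J(z)-k(z,p)\ge-\psi(p)$ holds for all $z\in H$ simultaneously. By Lemma~\ref{lem:stab}(i), equality holds at $z=x$ for $\gamma$-a.e.\ $(x,p)$. For a.e.\ $p$, any point of equality has $z_n=\partial_n\psi(p)$ for all $n$, because a convex function on a line is differentiable almost everywhere. So the minimizer of $J-k(\cdot,p)$ over $H$ is unique, and it has law $\pi$ when $p\sim\tpi$.
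\end{remark}

\subsection{Convergence of the critics}
Let $(F_N)$ be trained and put $L_N=\Lip(F_N)$. By \eqref{eq:gap} we have $L_N/r_N\to1$. We remove the divergent part of the problem by setting
\begin{align*}
k_N(x,p)=L_N\big(\|P_Np\|-\|P_N(p-x)\|\big),\qquad G_N(p)=L_N\|P_Np\|-F_N(P_Np).
\end{align*}
The Lipschitz bound and \eqref{eq:gap} become
\begin{align}\label{eq:feas}
F_N(P_Nx)+G_N(p)\ge k_N(x,p),\qquad
0\le\int G_N\,d\tpi-\max_{\gamma'}\int k_N\,d\gamma'\le\gap_N(F_N),
\end{align}
where $\gamma'$ ranges over the couplings of $\pi$ and $\tpi$. For $z,p\in X_N$ with $p\ne0$, the identity $\|p-z\|^2=\|p\|^2-2k(z,p)$ and the concavity of the square root give
\begin{align}\label{eq:kN}
k_N(z,p)=\frac{2L_N}{\|p\|+\|p-z\|}\,k(z,p)\ \ge\ \frac{L_N}{\|p\|}\,k(z,p).
\end{align}

For fixed $\varepsilon>0$, Gaussian concentration and Assumption~\ref{ass} show that the event $|\|P_N\eta\|-r_N|>\varepsilon r_N$ has probability at most $2\exp(-\varepsilon^2r_N^2/(8\bar w_N^2))=o(r_N^{-2})$ for large $N$. Since $\E\|x'\|^2<\infty$, we also have $\P(\|x'\|>\varepsilon r_N)=o(r_N^{-2})$. We can therefore choose $\varepsilon_N\to0$, with $\varepsilon_N\le\frac12$, such that
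\begin{align}\label{eq:EN}
E_N=\Big\{p\ \Big|\ \Big|\frac{\|P_Np\|}{L_N}-1\Big|\le\varepsilon_N\Big\}
\qquad\text{satisfies}\qquad L_N^2\,\tpi(E_N^c)\to0 .
\end{align}

\begin{lemma}[Expansion of the cost]\label{lem:cost}
There are nonnegative functions $\varphi_N$ on $H$ and $\chi_N$ on $H'$ with $\int\varphi_N\,d\pi+\int\chi_N\,d\tpi\to0$ and
\begin{align*}
|k_N(x,p)-k(x,p)|\le\varphi_N(x)+\chi_N(p)\qquad\text{on }H\times H'.
\end{align*}
Consequently $F_N\circ P_N\to J$ in $L^1(\pi)$ and $G_N\rightharpoonup\psi$ in $L^1(\tpi)$, with norms at most $8S+o(1)$.
\end{lemma}
\begin{proof}
Write $k^N=k(P_Nx,P_Np)$. Then $|k^N|\le U$ and $|k-k^N|\le U(Q_Nx,Q_Np)$. If $p\in E_N$, the identity in \eqref{eq:kN} gives $k_N=\theta k^N$ with $0\le\theta\le4$. If in addition $U\le L_N$, then $\|x\|\le\sqrt{L_N}$, and $\theta=1+o(1)$ uniformly. If $p\notin E_N$, we use $|k_N|\le L_N\|x\|\le t_NU+L_N^2/t_N$ with $t_N=(L_N^2\tpi(E_N^c))^{1/2}\to0$. Altogether,
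\begin{align*}
|k_N-k|\le o(1)\,U+3U\one_{\{U>L_N\}}+\Big(\frac{L_N^2}{t_N}+L_N\Big)\one_{E_N^c}(p)+U(Q_Nx,Q_Np).
\end{align*}
The second term is split by the inequality $(s+t)\one_{\{s+t>L\}}\le2s\one_{\{2s>L\}}+2t\one_{\{2t>L\}}$ for $s,t\ge0$. The bound is then a sum of functions of $x$ alone and of $p$ alone, whose integrals tend to zero.

By this estimate and \eqref{eq:feas}, the functions $f_N=F_N\circ P_N+\varphi_N$ and $g_N=G_N+\chi_N$ satisfy the hypotheses of Lemma~\ref{lem:stab}(ii).
\end{proof}

Lemma~\ref{lem:cost} describes the critic at typical data points. To treat \eqref{eq:rec} we need bounds at all points of $B_N$. We express them through the seminorm
\begin{align*}
Z_N(\zeta)=\sup_{z\in B_N}\frac{|\langle z,\zeta\rangle|}{1+F_N(z)^+},\qquad\zeta\in X_N .
\end{align*}

\begin{lemma}[Coercivity]\label{lem:coerc}
There is a constant $C$, depending only on $\rho$ and an upper bound for $S$, such that for all large $N$ and all $z\in B_N$,
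\begin{align*}
F_N(z)\ge-C\qquad\text{and}\qquad\|z\|_w\le C\big(1+F_N(z)^+\big).
\end{align*}
Moreover, $\E Z_N(\zeta)\le C\kappa$ for every centered Gaussian vector $\zeta$ in $X_N$ that satisfies $\E\langle z,\zeta\rangle^2\le\kappa^2\|z\|_w^2$ for all $z\in X_N$.
\end{lemma}
\begin{proof}
Combining \eqref{eq:feas} and \eqref{eq:kN} gives, for all $z\in X_N$ and $p\in H'$,
\begin{align}\label{eq:key}
k(z,p)\le\frac{\|P_Np\|}{L_N}\big(F_N(z)+G_N(p)\big).
\end{align}
Let $z\in B_N$ and integrate over $E_N$. Since $\eta$ is centered, the left-hand side gives at least $-\rho^2-\rho\sqrt S-\rho\,r_N\tpi(E_N^c)^{1/2}$. The coefficient of $F_N(z)$ on the right tends to one, and $G_N$ is bounded in $L^1$. This proves the first bound.

If $\tilde x\in E_N$, then \eqref{eq:key} also gives
\begin{align*}
\langle z,\eta\rangle\le2F_N(z)^++2|G_N(\tilde x)|+\rho^2+\rho\|x'\|\qquad\text{for all }z\in B_N .
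\end{align*}
By Markov's inequality, with probability at least $7/8$ we have $\langle z,\eta\rangle\le C(1+F_N(z)^+)$ for all $z\in B_N$. The symmetry of $\eta$ yields $\P(Z_N(P_N\eta)\le C)\ge3/4$, and Fernique's theorem gives $\E Z_N(P_N\eta)\le c_0C$. The bound on $\|z\|_w$ follows from $\|z\|_w\le2\E|\langle z,\eta\rangle|$. For the last claim, $\kappa P_N\eta$ has the law of $\zeta+\zeta'$ with an independent centered Gaussian vector $\zeta'$. Jensen's inequality gives $\E Z_N(\zeta)\le\kappa\,\E Z_N(P_N\eta)$.
\end{proof}

We can now state the main result. Let
\begin{align*}
\bar J(z)=\lim_{\varepsilon\downarrow0}\ \operatorname*{ess\,inf}_{x\sim\pi,\ \|x-z\|<\varepsilon}J(x),
\end{align*}
which is $+\infty$ outside the support of $\pi$.

\begin{theorem}[Limit of the critics]\label{thm:main}
Assume \eqref{eq:S}. Every trained sequence $(F_N)$ converges to the $1$-weakly convex functional $J$ in the following sense.
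\begin{enumerate}
\item[(i)] $F_N\circ P_N\to J$ in $L^1(\pi)$.
\item[(ii)] If $z_N\in X_N$ and $z_N\rightharpoonup z$ in $X$, then $\liminf_NF_N(z_N)\ge J(z)$. Every subsequence on which $F_N(z_N)$ is bounded above converges strongly.
\item[(iii)] For every $z\in X$ there are $z_N\in X_N$ with $z_N\to z$ and $\limsup_NF_N(z_N)\le\bar J(z)$.
\end{enumerate}
Moreover, $J\le\bar J$ everywhere, with equality $\pi$-almost everywhere.
\end{theorem}
\begin{proof}
Part (i) is contained in Lemma~\ref{lem:cost}.

For (ii), apply Lemma~\ref{lem:coerc} with a radius larger than $\sup_N\|z_N\|$. On any subsequence where $F_N(z_N)$ is bounded above, both $|F_N(z_N)|$ and $\|z_N\|_w$ are bounded. Along it $z_N\rightharpoonup z$ in $X_w$, hence $z_N\to z$ in $X$ and $k(z_N,\cdot)\rightharpoonup k(z,\cdot)$ in $L^2(\tpi)$. We may assume that $F_N(z_N)$ converges to the finite lower limit $\ell$. Integrate \eqref{eq:key} with $z=z_N$ over $M\cap E_N$, where $\tpi(M)>0$. The functions $G_N$ are uniformly integrable and converge weakly to $\psi$, so
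\begin{align*}
\int_Mk(z,\cdot)\,d\tpi\le\ell\,\tpi(M)+\int_M\psi\,d\tpi .
\end{align*}
By \eqref{eq:J} this gives $\ell\ge J(z)$.

For (iii), we may assume $\bar J(z)<\infty$. For each $j$, the set of all $x$ with $\|x-z\|<1/j$ and $J(x)<\bar J(z)+1/j$ has positive measure. By (i), for all large $N$ it contains a point $x$ with $F_N(P_Nx)<\bar J(z)+2/j$. Since $\|P_Nx-z\|\le1/j+\|Q_Nz\|$, a diagonal choice gives the sequence.

Parts (ii) and (iii) imply $J\le\bar J$. On each member of a countable base of open sets, $J$ is almost everywhere at least its essential infimum over that set. Hence $\bar J\le J$ almost everywhere.
\end{proof}

\section{Gaussian Data}\label{sec:gauss}
In this section $\pi$ has independent centered Gaussian coefficients with variances $\Pi_n$. We compute the limit when \eqref{eq:S} holds and then show what can happen when it does not.

\subsection{The limiting spectral filter}
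Define
\begin{align}\label{eq:filter}
\lambda_n=\alpha\Bigg(\sqrt{1+\frac{\Delta_n}{\sigma_n^2\Pi_n}}-1\Bigg),\qquad
R^{\mathrm{Lip}}y=\sum_n\frac{\sigma_n}{\sigma_n^2+\lambda_n}\langle y,v_n\rangle u_n .
\end{align}
Since $\lambda_n\to\infty$, this operator is continuous.

\begin{theorem}[Spectral limit]\label{thm:gauss}
Assume \eqref{eq:S}. Then $\alpha J(z)=\alpha\bar J(z)=\frac12\sum_n\lambda_nz_n^2+\mathrm{const}$ for all $z\in X$. For every trained sequence and every $y\in Y$ with $\|R^{\mathrm{Lip}}y\|<\rho$, we have $\hat x_N(y)\to R^{\mathrm{Lip}}y$ in $X$.
\end{theorem}
\begin{proof}
The coefficients of $\tilde x$ have variances $h_n^2\Pi_n$. The coupling $p_n=h_nx_n$ and the function $\psi=\frac12\|\cdot\|_{H'}^2+c$ satisfy \eqref{eq:dual}, so they are optimal. Young's inequality gives $J(z)\le\frac12\|z\|_H^2-\frac12\|z\|^2-c$. Conversely, for $z\in X_w$ the value $J(z)$ almost surely dominates the conditional expectation of $k(z,\tilde x)-\psi(\tilde x)$ given $P_m\tilde x$. This is a continuous function on $X_m$ with supremum
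\begin{align*}
\tfrac12\|P_mz\|_H^2-\tfrac12\|z\|^2-c-\tfrac12\sum_{n>m}\Pi_nh_n .
\end{align*}
Letting $m\to\infty$ proves the formula for $J$, as $\lambda_n=\alpha(h_n-1)$. The functional $J$ is continuous on $H$ and infinite elsewhere, and $\pi$ has full support in $H$. Hence $\bar J=J$.

The point $R^{\mathrm{Lip}}y$ is the unique minimizer of $\frac12\|Az-y\|^2+\alpha J(z)$. The sequence that Theorem~\ref{thm:main}(iii) provides for it eventually lies in $B_N$. Comparison with this sequence shows that $F_N(\hat x_N(y))$ is bounded above. By Theorem~\ref{thm:main}(ii), every weak cluster point of $\hat x_N(y)$ is then a strong one and minimizes the limiting functional.
\end{proof}

The filter \eqref{eq:filter} is convergent in the sense of \cite{bk} under the same domination condition as the supervised filter. The next proof uses only the compactness of $A$ and the summability of $(\Pi_n)$.

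\begin{lemma}[Convergence of the filter]\label{lem:filter}
Let $x\in X$ and $c>0$, and keep $\alpha$ fixed. Then $\E\|R^{\mathrm{Lip}}(Ax+\epsilon)-x\|^2\to0$ as $\tau\to0$, uniformly over training variances $\Delta_n\le\tau^2$ and over all noise distributions with $\E\langle\epsilon,v_n\rangle^2\le c\,\Delta_n$.
\end{lemma}
\begin{proof}
With $\ell_n=h_n-1$ we have $\lambda_n=\alpha\ell_n$ and $\Delta_n=\sigma_n^2\Pi_n(\ell_n^2+2\ell_n)$. Therefore
\begin{align*}
\frac{\sigma_n^2\Delta_n}{(\sigma_n^2+\lambda_n)^2}\le\min\Big\{\frac{\tau^2}{\sigma_n^2},\ \Pi_n\Big(\frac{\sigma_n^4}{\alpha^2}+\frac{\sigma_n^2}{2\alpha}\Big)\Big\},
\qquad
\frac{\lambda_n}{\sigma_n^2+\lambda_n}\le\min\Big\{1,\frac{\alpha\tau^2}{2\sigma_n^4\Pi_n}\Big\}.
\end{align*}
The propagated noise and the bias both tend to zero by dominated convergence.
\end{proof}

\subsection{Rough data}
When \eqref{eq:S} fails, the loss is too insensitive to the values of the critic at smooth images to determine the reconstruction.

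\begin{theorem}[Sharpness]\label{thm:rough}
Let $w_n\asymp n^a$ and $\Pi_n\asymp n^{-b}$ with $a>0$ and $b>1$. Suppose that \eqref{eq:S} fails, that is, $b\le2a+2$. For every $z_0\in\bigcup_mB_m$ there is a trained sequence such that, for every $\alpha>0$ and every $y\in Y$,
\begin{align*}
\hat x_N(y)=z_0\qquad\text{for all sufficiently large }N.
\end{align*}
\end{theorem}
\begin{proof}
We modify an optimal sequence. Write $F=F_N$, $G=G_N$ and $L=W_N\asymp N^{a+1/2}$. In this proof $x$ and $p$ are random vectors in $X_N$ with the projected laws of $\pi$ and $\tpi$. Relations \eqref{eq:feas} and \eqref{eq:kN} do not use \eqref{eq:S}. Put
\begin{align*}
\Lambda=\sum_{n\le N}w_n\sqrt{\Pi_n},\qquad\Gamma=\Big(\sum_{n\le N}w_n^2\Pi_n\Big)^{1/2},\qquad V_N=\E G(p).
\end{align*}
Then $\Lambda\to\infty$, $\Lambda\le\sqrt N\,\Gamma$, and $\Gamma\le C\Lambda^\vartheta$ for some $\vartheta<1$. For the last bound, note that $\Gamma^2\le C\Lambda$ if $a\le b/2$. Otherwise $\Gamma\asymp N^{a-b/2+1/2}$ and $\Lambda\asymp N^{a-b/2+1}$.

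Let $\Omega$ be the event that $L/2\le\|p\|\le2L$ and $\|x\|\le L/4$. Under any coupling, $\P(\Omega^c)$ decays faster than every power of $N$. All random variables below have moments that grow at most polynomially in $N$, so $\Omega^c$ contributes only $o(1)$ to each estimate.

\emph{Step 1: $V_N$ is large.} For the coupling $p_n=h_nx_n$ we have $k(x,p)\ge\frac12\|x\|_H^2\ge0$, so $\E k\ge\Lambda/2$. By \eqref{eq:kN}, $k_N\ge k/2$ on $\Omega$. Hence \eqref{eq:feas} gives $V_N\ge\Lambda/4-o(1)$.

\emph{Step 2: the fluctuations are small.} Now let $(x,p)$ be a $1$-Wasserstein optimal coupling, so that $F(p)-F(x)=L\|p-x\|$ almost surely. Both marginals have densities, so $F$ is almost surely differentiable at $x$ and at $p$. On $\Omega$ we have $\|p-x\|\ge L/4$, and $F$ grows with maximal slope along the segment from $x$ to $p$. Thus
\begin{align*}
\nabla F(x)=\nabla F(p)=L\frac{p-x}{\|p-x\|},\qquad
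\nabla G(p)=\frac{L\,x}{\|p-x\|}-\frac{k_N(x,p)\,p}{\|p\|\,\|p-x\|}.
\end{align*}
Write $\|z\|_\Pi^2=\sum_n\Pi_nz_n^2$. Since $|k_N|\le4U$ on $\Omega$, we obtain there
\begin{align*}
\|\nabla F(x)\|_\Pi\le4\|p\|_\Pi+4\|x\|_\Pi,\qquad
\|\nabla G(p)\|_w\le4\|x\|_w+\frac{16\,\bar w_N}{L}\,U(x,p).
\end{align*}
The $L^q$ norms of $\|p\|_\Pi$, $\|x\|_\Pi$ and $\|x\|_w$ are at most $C_q\Gamma$. That of $U$ is at most $C_q\Lambda$, and $\bar w_N\Lambda/L\le C\Lambda/\sqrt N\le C\Gamma$. The coefficients of $p$ have variances at most $Cw_n^2$. Pisier's inequality therefore gives
\begin{align}\label{eq:fluct}
\|F(x)\|_{L^q}+\|G(p)-V_N\|_{L^q}\le C_q\Gamma\qquad\text{for every }q<\infty .
\end{align}

\emph{Step 3: modification of the critic.} For $N$ so large that $z_0\in X_N$, define
\begin{align*}
F'(z)=\min\Big\{\max\big\{F(z),-\tfrac13V_N\big\},\ -\tfrac23V_N+L\|z-z_0\|\Big\}.
\end{align*}
This function is $L$-Lipschitz, and
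\begin{align*}
F'(x)-F(x)&\le\big(-F(x)-\tfrac13V_N\big)^+,\\
F(p)-F'(p)&\le\big(k_N(z_0,p)-(G(p)-V_N)-\tfrac13V_N\big)^+ .
\end{align*}
By \eqref{eq:kN}, $k_N(z_0,p)$ is bounded in every $L^q$, uniformly in $N$. We now use $(s-t)^+\le|s|^qt^{1-q}$ for $t>0$, together with Step~1 and \eqref{eq:fluct}. For $q>1/(1-\vartheta)$ this gives
\begin{align*}
\gap_N(F')\le C_q\Gamma^q\Lambda^{1-q}\longrightarrow0 .
\end{align*}
After subtraction of their means, the functions $F'$ form a trained sequence. On $B_N$ they satisfy
\begin{align*}
F'(z)-F'(z_0)\ge\min\{V_N/(6\rho),\,L\}\,\|z-z_0\| .
\end{align*}
The factor on the right tends to infinity, while the data term in \eqref{eq:rec} is Lipschitz on $B_N$ uniformly in $N$. So $z_0$ is eventually the only minimizer.
\end{proof}

\section{Convergent Regularization for General Data}\label{sec:conv}
We return to arbitrary data distributions and use white training noise, $\Delta_n=\tau^2$. We assume \eqref{eq:S}, which now reads $\sum_n\sqrt{\Pi_n}/\sigma_n<\infty$. Let $\Phi_\delta$ be the family of centered Gaussian noise distributions with covariance operator at most $\delta^2\operatorname{Id}$, which includes white noise. For independent $x\sim\pi$ and $\epsilon\sim\nu$, we measure the error at high resolution by
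\begin{align*}
e(\delta,\tau,\alpha)=\limsup_{N\to\infty}\ \sup_{\nu\in\Phi_\delta}\E\Big[\|\hat x_N(Ax+\epsilon)-x\|^2\,\one_{\{\|x\|\le\rho\}}\Big].
\end{align*}
The omitted part of the error is at most $4\E[\|x\|^2\one_{\{\|x\|>\rho\}}]$, which vanishes as $\rho\to\infty$.

Both positive results below start from the same estimate. Put $\zeta=P_NA^*\epsilon$, $Z=Z_N(\zeta)$ and $d=\hat x_N-P_Nx$. Up to a constant, the data term in \eqref{eq:rec} equals $\frac12\|A(z-P_Nx)\|^2-\langle z,\zeta\rangle$. If $\|x\|\le\rho$, comparison with $z=P_Nx$ gives
\begin{align*}
\tfrac12\|Ad\|^2+\alpha F_N(\hat x_N)\le\alpha F_N(P_Nx)+Z\big(2+F_N(\hat x_N)^++F_N(P_Nx)^+\big).
\end{align*}
On the event $\mathcal G=\{\|x\|\le\rho,\ Z\le\alpha/2\}$ we deduce that
\begin{align}\label{eq:basic}
\tfrac12\|Ad\|^2+\tfrac\alpha2F_N(\hat x_N)^+\le\alpha F_N(\hat x_N)^-+2\alpha|F_N(P_Nx)|+2Z .
\end{align}
Since $\E\langle z,\zeta\rangle^2\le\delta^2\|Az\|^2\le(\sigma_1^2\delta/\tau)^2\|z\|_w^2$, Lemma~\ref{lem:coerc} shows for large $N$ that
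\begin{align}\label{eq:Z}
\E Z\le C\frac\delta\tau,\qquad\P\Big(Z>\frac\alpha2\Big)\le C\frac{\delta}{\alpha\tau}.
\end{align}
The constant is uniform for $\tau\le1$, because $S$ increases with $\tau$.

\subsection{Decreasing the weight}
A critic trained at a single noise level can be used at all smaller ones.

\begin{theorem}[Convergence]\label{thm:weight}
For fixed $\tau$ and every trained sequence,
\begin{align*}
e(\delta,\tau,\alpha)\le C\Big(\alpha^{1/3}+\frac\delta\alpha\Big),
\end{align*}
where $C$ depends only on $\sigma_1$, $S$, $\rho$ and $\tau$. In particular, the error vanishes if $\alpha\to0$ and $\delta/\alpha\to0$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:cost} and~\ref{lem:coerc}, the integral over $\mathcal G$ of the right-hand side of \eqref{eq:basic} is at most $C\alpha$ for large $N$. Hence $\E[\|Ad\|^2\one_{\mathcal G}]\le C\alpha$ and $\E[F_N(\hat x_N)^+\one_{\mathcal G}]\le C$. Lemma~\ref{lem:coerc}, applied to $\hat x_N$ and to $P_Nx$, gives $\E[\|d\|_w\one_{\mathcal G}]\le C$. From $\|d\|^2\le\|Ad\|\,\|d\|_w/\tau$ and $\|d\|\le2\rho$ we get $\|d\|^2\le C\|Ad\|^{2/3}\|d\|_w^{2/3}$. H\"older's inequality now yields $\E[\|d\|^2\one_{\mathcal G}]\le C\alpha^{1/3}$. The event $Z>\alpha/2$ contributes at most $C\delta/\alpha$ by \eqref{eq:Z}, and $\E\|Q_Nx\|^2\to0$.
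\end{proof}

\subsection{Decreasing the training noise}
In the framework of \cite{bk} there is no weight to tune: $\alpha$ is fixed, and convergence has to come from the choice of the training distributions. We keep $\pi$ and vary $\tau$. Throughout this subsection the critics are optimal, and the support $K$ of $\pi$ is a compact subset of the ball of radius $\rho$. The outcome turns out to depend on the geometry of $K$. We begin with an exact penalty argument.

\begin{lemma}\label{lem:confine}
For fixed $\delta$, $\tau$ and $\alpha$, we have $\P(\hat x_N(Ax+\epsilon)\in P_NK)\to1$, uniformly in $\nu\in\Phi_\delta$.
\end{lemma}
\begin{proof}
We claim that
\begin{align*}
F_N(z)=\min_{\bar z\in P_NK}\big(F_N(\bar z)+W_N\|z-\bar z\|\big)\qquad\text{for all }z\in X_N .
\end{align*}
The inequality ``$\le$'' is the Lipschitz bound. By optimality, equality holds for almost every $z$ under the law of $P_N\tilde x$. This law has full support and both sides are continuous, which proves the claim. On $B_N$ the data term has Lipschitz constant at most $2\rho\sigma_1^2+\|\zeta\|$. If this is less than $\alpha W_N$, then replacing $z\notin P_NK$ by a minimizing $\bar z$ strictly decreases the objective. It remains to note that $\E\|\zeta\|^2\le\delta^2\sigma_1^2N=o(W_N^2)$.
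\end{proof}

We call $K$ rectifiably connected if any two of its points are joined by a curve of finite length in $K$. Convex sets and connected $C^1$ manifolds are examples. Connectedness of this kind is also used in uniqueness results for Kantorovich potentials, see \cite{ford}.

\begin{theorem}[Connected support]\label{thm:connected}
If $K$ is rectifiably connected, then for every fixed $\alpha>0$ we have $e(\delta,\tau,\alpha)\to0$ as $\tau\to0$ and $\delta/\tau\to0$.
\end{theorem}
\begin{proof}
Write $J_\tau$ for the limit at training level $\tau$. We first show that $\omega_\tau:=(\inf_KJ_\tau)^-$ tends to zero.

By \eqref{eq:dual}, we may replace $\psi$ by $p\mapsto\sup_{x\in K\cap H}(\langle x,p\rangle-\psi^*(x))$ without changing it outside a null set. A translation by $\bar x\in X$ changes this function by at most $\rho\|\bar x\|$. Hence $\Psi(\bar x)=\E\psi(\bar x+\eta)$ is finite and $\rho$-Lipschitz on $X$, and $\int\Psi\,d\pi=V$. In any coupling we have $k(x,x'+\eta)\le\frac12\|x'\|^2+\langle x,\eta\rangle$, so
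\begin{align*}
V\le\tfrac12\E\|x\|^2+\sum_nw_n\sqrt{\Pi_n}=\tfrac12\E\|x\|^2+O(\tau).
\end{align*}
The function $j_\tau=\frac12\|\cdot\|^2-\Psi$ is therefore $2\rho$-Lipschitz on $K$ and satisfies $\int j_\tau\,d\pi\ge-C\tau$. The law of $\bar x+\eta$ is equivalent to $\tpi$, so averaging over it in \eqref{eq:J} gives
\begin{align}\label{eq:j}
J_\tau(z)\ge j_\tau(\bar x)-\tfrac12\|z-\bar x\|^2\qquad\text{for all }z,\bar x\in X .
\end{align}
In particular $J_\tau\ge j_\tau$. Since $\int J_\tau\,d\pi=0$, it follows that $\int|J_\tau-j_\tau|\,d\pi\le C\tau$ and $\int j_\tau\,d\pi\to0$.

By the Arzel\`a--Ascoli theorem, every sequence $\tau\to0$ has a subsequence along which $j_\tau$ converges uniformly on $K$ to some $j_0$. Then $J_\tau\to j_0$ in $L^1(\pi)$. Inequality \eqref{eq:j} gives $j_0(z)\ge j_0(\bar x)-\frac12\|z-\bar x\|^2$ for $\pi$-a.e.\ $z$ and all $\bar x\in K$, and by continuity for all $z,\bar x\in K$. Divide a curve of length $\ell$ in $K$ into $m$ pieces of equal length. The values of $j_0$ at its endpoints then differ by at most $\ell^2/(2m)$. Hence $j_0$ is constant, and it is zero because its mean is zero. This proves $\omega_\tau\to0$.

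By Theorem~\ref{thm:main}(i), $\E|F_N(P_Nx)|\to\int|J_\tau|\,d\pi\le2\omega_\tau$. By Theorem~\ref{thm:main}(ii) and the compactness of $K$, $\limsup_N\max_{P_NK}F_N^-\le\omega_\tau$. Let $\mathcal G'=\mathcal G\cap\{\hat x_N\in P_NK\}$. Then \eqref{eq:basic}, \eqref{eq:Z} and Lemma~\ref{lem:confine} give
\begin{align*}
\limsup_N\ \sup_{\nu\in\Phi_\delta}\Big(\E\big[\|Ad\|^2\one_{\mathcal G'}\big]+1-\P(\mathcal G')\Big)\le C\Big(\omega_\tau+\frac\delta\tau\Big).
\end{align*}
On $\mathcal G'$ we have $\hat x_N=P_N\bar x$ with $\bar x\in K$ and $\|A(\bar x-x)\|\le\|Ad\|+2\rho\sigma_{N+1}$. The inverse of $A$ is uniformly continuous on $A(K)$, and all errors are bounded by $2\rho$. The claim follows.
\end{proof}

The connectedness assumption cannot be dropped. The noise in a naive reconstruction is anisotropic, so it moves mass between components of $K$ at very unequal rates. The critic compensates with an offset that persists however small the noise is.

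\begin{theorem}[Three points]\label{thm:three}
Let $\alpha>0$ and $\rho\ge\sqrt5$. There is a uniform distribution $\pi$ on three points such that
\begin{align*}
e(\delta,\tau,\alpha)\ge\tfrac23\qquad\text{for all }\tau>0\text{ and all }\delta\ge0 .
\end{align*}
\end{theorem}
\begin{proof}
Choose $l<m$ with $5\sigma_l^2\le\alpha$ and $\kappa:=\sigma_m/\sigma_l\le1/100$. Let $\pi$ be uniform on the points $0$ and $z_\pm=2u_l\pm u_m$. Condition \eqref{eq:S} holds for a suitable positive sequence $(\Pi_n)$. Put $s=w_m$, so that $w_l=\kappa s$. We claim that
\begin{align}\label{eq:offset}
\max\{J(z_+),J(z_-)\}>J(0)+\tfrac12 .
\end{align}
Suppose not. By Remark~\ref{rem:prox}, for $\gamma$-a.e.\ pair $(x,p)$ with $x=0$ we have $k(z_\pm,p)\le J(z_\pm)-J(0)\le\frac12$. The wedge $D=\{p\mid2p_l+|p_m|\le3\}$ therefore satisfies $\tpi(D)\ge1/3$.

If $s\ge20$, we use that $\tilde x\in D$ implies $|\tilde x_m|\le3+2\kappa s|\xi_l|$. Given $x'$ and $\xi_l$, the density of $\tilde x_m$ is at most $1/(2s)$. So $\tpi(D)\le3/s+2\kappa<1/3$.

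If $s<20$, put $t=3/s$ and $\Theta(t)=\P(\xi_1>t)$. When $x'=0$, the point $\tilde x$ lies outside $D$ whenever $\xi_l\ge0$ and $|\xi_m|>t$, which has probability $\Theta(t)$. When $x'=z_\pm$, it can lie in $D$ only if $\xi_l\le-1/(2\kappa s)$. Since $1/(2\kappa s)\ge t+2$ and $\Theta(t+2)\le\exp(-2)\,\Theta(t)$, we get
\begin{align*}
\tpi(D)\le\tfrac13\big(1-\Theta(t)+2\exp(-2)\,\Theta(t)\big)<\tfrac13 .
\end{align*}
Both cases are contradictory, so \eqref{eq:offset} holds.

By Theorem~\ref{thm:main}(i), one point $z\in\{z_+,z_-\}$ satisfies $F_N(z)>F_N(0)+\frac12$ for all large $N$. For $y=Az+\epsilon$, the objective in \eqref{eq:rec} at $z$ exceeds its value at $0$ by more than
\begin{align*}
\tfrac\alpha2-\tfrac12\|Az\|^2-\langle Az,\epsilon\rangle\ge-\langle Az,\epsilon\rangle .
\end{align*}
So $\hat x_N(y)\ne z$ with probability at least $1/2$. By Lemma~\ref{lem:confine}, outside an event of vanishing probability the reconstruction is one of the three points. Their mutual distances are at least $2$, and thus $e(\delta,\tau,\alpha)\ge\frac13\cdot\frac12\cdot4$.
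\end{proof}

\section{Comparison with the Spectral Model}\label{sec:comp}
Table~\ref{tab} places the filter \eqref{eq:filter} next to two filters of \cite{bk}. We use the noise-to-signal ratio $t_n=\Delta_n/(\sigma_n^2\Pi_n)$ and the weight $\alpha=1/(4\beta)$, and we write $\Delta_n(\nu)$ for the second moments of the actual noise.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|c|c}
Training & $\lambda_n$ & Convergence condition\\\hline
Supervised \cite{bk} & $\sigma_n^2t_n$ & $\Delta_n(\nu)\le c\,\Delta_n$\\\hline
Gradient penalty \cite{bk} & $\frac{3}{8\beta}\frac{t_n}{3+t_n}$ & $\sum_n\sigma_n^2<\infty$, \ $\Delta_n(\nu)\le c\,\Delta_n^2$\\\hline
Lipschitz critic & $\frac1{4\beta}\big(\sqrt{1+t_n}-1\big)$ & $\Delta_n(\nu)\le c\,\Delta_n$
\end{tabular}
\caption{Tikhonov weights and sufficient conditions for convergence as the training noise vanishes. In the first two rows the spectral form is imposed. In the last row it follows from Theorem~\ref{thm:gauss}.}
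\label{tab}
\end{table}

At well-resolved frequencies both adversarial weights behave like $t_n/(8\beta)$, so the relaxation is accurate there. At noisy frequencies the relaxed weights saturate, whereas those of the Lipschitz critic grow like $\sqrt{t_n}$. The Hilbert--Schmidt condition is thus caused by the relaxed model. This matters for the two-dimensional Radon transform, whose singular values decay like $n^{-1/4}$ (cf.\ \cite{natterer}) and are not square summable.

Two other effects are invisible in the spectral model. The first is the threshold \eqref{eq:S}, which for the Radon transform with white noise and $\Pi_n\asymp n^{-b}$ lies at $b=5/2$. The second is the role of the support. Spectral filters depend on the data only through second moments, whereas Theorems~\ref{thm:connected} and~\ref{thm:three} show that convergence of the unrestricted method with a fixed weight also depends on geometry.

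\section{Conclusion}
Under \eqref{eq:S}, adversarial training has a well-defined infinite-dimensional limit although its loss diverges. The limit is a potential of quadratic optimal transport. It is weakly convex, its proximal map sends naive reconstructions to the data distribution, and on bounded sets it supplies the compactness needed for strong convergence. For rougher Gaussian data, even a vanishing optimality gap gives no control over the reconstruction. Guarantees in that regime must use more than the value of the loss, such as the architecture or the training algorithm.

Our results concern the population loss with the exact Lipschitz constant, and Assumption~\ref{ass} excludes exponentially growing $w_n$. We make no claim that the rate in Theorem~\ref{thm:weight} is optimal. Theorem~\ref{thm:rough} concerns nearly optimal critics, and it remains open whether the exactly optimal ones have a limit when \eqref{eq:S} fails.

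\end{document}
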